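\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\OO}{\mathbb{O}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\title{Labels, Rotations, and Permutations:\\ The Exact Price of Sufficient Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sufficient label records whether two examples belong to the same class.
Duan, Chang, and Pr\'incipe proved that such labels identify the optimal hidden layers of a classifier when there are two classes, the loss is the hinge loss, and some network collapses each class to a point.
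We extend their theorem to any number $c$ of classes, any distribution, and any family of hidden layers.
We give a closed-form function of sufficiently-labeled data that equals the risk of a representation up to the factor
\[
\rho_c=1+\sqrt{\frac{c-2}{2(c-1)}}\;<\;1+\frac1{\sqrt2}.
\]
This holds for a family of losses that includes the classification error and every nonnegative binary loss, and the factor is optimal for this family for every $c$.
Since $\rho_2=1$, the earlier theorem is a special case.
For arbitrary bounded losses, we bound the excess risk by the amount of label noise, again with an optimal constant.
Finally, for unrestricted classifier heads, we characterize the losses for which sufficient labels lose nothing.
\end{abstract}

\section{Introduction}
Suppose that the body of a $c$-class classifier has to be chosen from example pairs marked only ``same class'' or ``different classes''.
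The body is then frozen, and a head is fitted to it with ordinary labels.
How much worse can this classifier be than one whose body was also chosen with ordinary labels?

\citet{duan} call these marks \emph{sufficient labels}, and their main theorem gives a setting in which nothing is lost.
It says that the optimal bodies are those that send each class to one point and put the two points as far apart as possible.
The theorem is restricted to two classes and the hinge loss, and it assumes that such a body exists in the hypothesis space.
This rules out label noise as well as approximation error.
It also assumes that every other body that fails to collapse and separate the classes takes more than four values.

For two classes and the classification error, \citet{bao} obtain an exact result without such assumptions.
With more classes there is a real obstacle.
Pairs reveal the class probabilities only up to a rotation \citep{zhang20}, and a rotation need not be a relabeling.
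Existing multi-class identification results impose conditions that remove this ambiguity \citep{nguyen,friedbaum}.
We allow the ambiguity and compute what it costs.

\medskip\noindent\textbf{Contributions}\newline
Our upper bounds require no assumption on the distribution or on the bodies.
The heads only need to treat the class names symmetrically, as linear heads do.
\begin{enumerate}
\item An explicit pairwise objective determines the risk of every body up to the factor $\rho_c$, where $\rho_2=1$, $\rho_3=3/2$, and $\rho_c<1.708$ for all $c$.
The objective can be estimated from a finite sample.
\item The factor $\rho_c$ cannot be improved for any $c$, even with infinitely many pairs.
\item For any loss with values in $[0,1]$, the excess risk due to sufficient labels is at most the probability that two independent labels of the same input disagree. This is tight.
\item With unrestricted heads, sufficient labels always identify the optimal body if and only if the conditional Bayes risk of the loss is a function of the Euclidean norm of the class probabilities.
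\end{enumerate}

\noindent\textbf{Paper Structure}\newline
Section~\ref{sec:theory} presents the main theorem and its lower bounds.
Section~\ref{sec:general} treats other losses.
We compare with earlier work in Section~\ref{sec:related} and conclude in Section~\ref{sec:conclusion}.
All proofs are in the appendices.

\section{A Distribution-Free Theory of Sufficient Labels}
\label{sec:theory}
We fix the setting in Section~\ref{sec:setting} and describe the learning method in Section~\ref{sec:method}.
Section~\ref{sec:overview} summarizes its guarantees, which are stated formally in Sections~\ref{sec:main} and~\ref{sec:lower}.

\subsection{Notations and Settings}
\label{sec:setting}

\subsubsection{Some Notations}
Let $[c]=\{1,\dots,c\}$ with $c\ge2$, and let $\Delta\subset\mathbb{R}^c$ be the probability simplex.
We write $\one$ for the all-ones vector, $\mathbb{I}$ for an indicator, and $\|\cdot\|$ for the Euclidean norm.
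The centering matrix is $\Pi=I-\one\one^\top/c$.
The group of orthogonal $c\times c$ matrices $Q$ with $Q\one=\one$ is denoted by $\OO$.
It contains the permutation matrices.

\subsubsection{Data and Sufficient Labels}
Let $P$ be any distribution of an input $X$ and a label $Y\in[c]$.
Define $\eta(x)\in\Delta$ by $\eta_y(x)=\Pr(Y=y\mid X=x)$.
For an independent copy $(X',Y')$, the sufficient label is $T=\mathbb{I}(Y=Y')$.

\begin{definition}[Pair Law]
The pair law of $P$ is the distribution of $(X,X',T)$.
We write $P\equiv P'$ if $P$ and $P'$ have the same pair law.
\end{definition}

\subsubsection{Model and Risk}
A model is $f=f_2\circ F_1$, with a body $F_1\in\F_1$ and a head $f_2\in\F_2$.
Let $\F$ be the set of models.
For a loss $\ell\ge0$, the loss vector of $f$ is
\[
\lambda_f(x)=\big(\ell(f(x),1),\dots,\ell(f(x),c)\big)^\top ,
\]
which we take to be integrable.

Throughout, the heads are \emph{symmetric}: for each model $f$ and permutation matrix $\Sigma$, some model $g$ with the same body has $\lambda_g=\Sigma\lambda_f$.
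For a linear head and any of the usual losses, $g$ is obtained by permuting the output nodes.
We call the heads \emph{unrestricted} if the bodies take finitely many values and every map from these values to outputs is a head.
Linear heads on one-hot features are an example.

The risk of a body, the optimal risk, and the set of optimal bodies are
\[
R(F_1,P)=\inf_{f_2\in\F_2}E\,\ell(f_2\circ F_1(X),Y),\qquad
R^\star=\inf_{F_1\in\F_1}R(F_1,P),\qquad
\F_1^\star=\argmin_{F_1\in\F_1}R(F_1,P).
\]

\begin{definition}[Wrong-Class Loss]
A wrong-class loss has the form $\ell(z,y)=\sum_{j\ne y}a_j(z)$ with all $a_j\ge0$.
\end{definition}

This family contains the following losses.
\begin{itemize}
\item Every nonnegative loss with $c=2$. Take $a_1(z)=\ell(z,2)$ and $a_2(z)=\ell(z,1)$.
\item The classification error. Here $a_j(z)$ is the probability of predicting $j$ from the output $z$, with ties broken uniformly at random.
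\item The multi-class hinge loss of \citet{lee}, and its variants with other nonnegative margin functions \citep{zhang04}.
\item The \emph{selective error}, which counts mistakes only on accepted inputs. It adds to the classification error an output ``reject'' at which all $a_j$ vanish.
\end{itemize}

\subsection{How to Score a Body With Sufficient Labels}
\label{sec:method}
For a model $f$, define
\begin{align}
S(f)&=E\Big[\Big(T-\frac1c\Big)\,\Pi\,\lambda_f(X)\,\lambda_f(X')^\top\,\Pi\Big],\label{eq:S}\\
L(f)&=\frac1c\,E\ip{\one}{\lambda_f(X)}-\tr\big(S(f)^{1/2}\big).\label{eq:L}
\end{align}
We show in Appendix~A that $S(f)$ is symmetric and positive semidefinite.
The score of a body is $L(F_1)=\inf_{f_2\in\F_2}L(f_2\circ F_1)$.
It depends only on the distribution of $(F_1(X),F_1(X'),T)$.

Given i.i.d.\ triples $\{(X_i,X_i',T_i)\}_{i=1}^n$, let $\hat S(f)$ be the symmetric part of the sample mean corresponding to Eq.~\ref{eq:S}.
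With $\hat s_1,\dots,\hat s_c$ its eigenvalues, set
\[
\hat L(f)=\frac1{cn}\sum_{i=1}^n\ip{\one}{\lambda_f(X_i)}-\sum_{k=1}^c\sqrt{\max(\hat s_k,0)} .
\]
We use this objective in the two-step scheme of \citet{duan}.
\begin{enumerate}[label=\roman*]
\item Step 1 (Choosing the Body): Minimize $\hat L$ over $\F$, and keep the body $\hat F_1$ of the minimizer.
\item Step 2 (Fitting the Head): Freeze $\hat F_1$, and fit a head to it with fully-labeled data.
\end{enumerate}
Step 2 is ordinary supervised learning over $\F_2$, and its target is $R(\hat F_1,P)$.
Our results concern this quantity.

\subsection{Overview of Theoretical Results}
\label{sec:overview}
We make three claims for wrong-class losses.
\begin{enumerate}
\item (Theorem~\ref{th:main}) The risk of every body lies between $L(F_1)$ and $\rho_cL(F_1)$.
\item (Theorem~\ref{th:sample}) Step 1 returns a body with risk at most $\rho_cR^\star$ plus an estimation error.
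\item (Theorem~\ref{th:lower}) No method that chooses the body from sufficient labels has a smaller factor for the whole family.
\end{enumerate}

\subsection{Finding a Near-Optimal Body With Sufficient Labels}
\label{sec:main}

\begin{theorem}
\label{th:main}
Let $\ell$ be a wrong-class loss and let $\rho_c=1+\sqrt{(c-2)/(2c-2)}$.
For every distribution $P$ and every body $F_1$,
\[
L(F_1)\;\le\;R(F_1,P)\;\le\;\rho_c\,L(F_1).
\]
Hence every minimizer of $L$ over $\F_1$ has risk at most $\rho_cR^\star$.
If $c=2$, then $\F_1^\star=\argmin_{F_1\in\F_1}L(F_1)$.
\end{theorem}

\subsubsection{Recovering the Theorem of Duan, Chang, and Pr\'incipe}
In the setting of \citet[Section~2.4]{duan}, $Y\in\{-1,+1\}$ takes both values with positive probability and $\ell$ is the hinge loss.
The model is $f=\ip{w}{\psi}$ with $\psi=\phi\circ F_1$, $\|\psi(x)\|=r$, and $\|w\|\le1/r$.
Let $\mathbb{D}$ be the set of bodies that maximize $E[\|\psi(X)-\psi(X')\|^2\mid T=0]$.
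Let $\mathbb{S}$ be the set of bodies for which, almost surely, $\psi(X)=\psi(X')$ exactly when $T=1$.
Their theorem states that $\F_1^\star=\mathbb{D}\cap\mathbb{S}$, provided that $\mathbb{D}\cap\mathbb{S}\ne\emptyset$ and that $\psi(X)$ has more than four support points for every body outside $\mathbb{S}$.

\begin{corollary}
\label{cor}
In this setting, with neither of these two assumptions,
\[
\F_1^\star=\argmin_{F_1\in\F_1}E\big[(2T-1)\,\|\psi(X)-\psi(X')\|^2\big].
\]
If $\mathbb{D}\cap\mathbb{S}\neq\emptyset$, then this set equals $\mathbb{D}\cap\mathbb{S}$.
\end{corollary}

The objective in the corollary is the population version of their Step 1.

\subsubsection{Interpretations: Rounding a Rotation to a Relabeling}
The pair law determines $\eta$ up to a matrix $Q\in\OO$.
The score $L(f)$ turns out to be the risk of $f$ when $\eta$ is replaced by the most favorable $Q\eta$, even if $Q\eta$ has negative entries.
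A head cannot in general imitate a rotation, but it can imitate a permutation.
The key step of the proof finds, for each $Q\in\OO$, a random permutation matrix $\Sigma$ such that
\[
\Pr(\Sigma_{jk}=0)\le\rho_c\,(1-Q_{jk})\qquad\text{for all } j,k.
\]
This rounding depends on neither the input nor the model.
That is why the theorem needs no assumption on the distribution or the architecture.

\subsubsection{Sample Complexity}
Let $\mathcal{A}=\{x\mapsto a_j(f(x)):f\in\F,\ j\in[c]\}$.
Its Rademacher complexity is $\mathcal{R}_n=E\sup_{g\in\mathcal{A}}\frac1n\sum_i\sigma_ig(X_i)$, where the $\sigma_i$ are independent uniform signs.
As usual, suprema are assumed measurable.

\begin{theorem}
\label{th:sample}
Let $\ell$ be a wrong-class loss for which the functions in $\mathcal{A}$ take values in $[0,1]$.
Let $\delta\in(0,1)$ and $\epsilon_n=6\mathcal{R}_n+\sqrt{\ln(4/\delta)/(2n)}$.
With probability at least $1-\delta$, the body $\hat F_1$ of any minimizer of $\hat L$ satisfies
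\[
R(\hat F_1,P)\le\rho_cR^\star+4\big(c\,\epsilon_n+c^{5/4}\sqrt{\epsilon_n}\big).
\]
\end{theorem}

We do not claim that the estimation term is optimal.

\subsection{No Use of Sufficient Labels Gives a Smaller Factor}
\label{sec:lower}

\begin{definition}[Dilemma]
For $s<t$, an $(s,t)$-dilemma consists of distributions $P\equiv P'$ and bodies $A,B$ such that
\[
R(A,P)=R(B,P')=s,\qquad R(B,P)=R(A,P')=t .
\]
\end{definition}

Consider any rule, possibly randomized, that picks a body from $\F_1=\{A,B\}$ using the pair law or a sample from it.
Its output has the same distribution under $P$ and $P'$.
Under one of them it therefore incurs risk $t$ with probability at least $1/2$, although $R^\star=s$.

\begin{theorem}
\label{th:lower}
The following hold, with unrestricted heads in (b)--(d).
\begin{enumerate}[label=(\alph*)]
\item For every $c\ge3$, the selective error has a dilemma with $t/s=\rho_c$.
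\item For every $c\ge3$ and the classification error, there are $P\equiv P'$ and a body with $R(F_1,P)=\rho_cR(F_1,P')>0$.
\item For every $c\ge3$, the classification error has a $(\frac13,\frac12)$-dilemma.
\item For every $\varepsilon>0$, there are a number of classes, a distribution with deterministic labels, and bodies $A,B$ such that $(A(X),A(X'),T)$ and $(B(X),B(X'),T)$ have the same distribution, while the classification errors satisfy
\[
R(A,P)\ge\big(1+1/\sqrt2-\varepsilon\big)R(B,P),\qquad R(B,P)>0 .
\]
\end{enumerate}
\end{theorem}

By (a), $\rho_c$ is the exact price of sufficient labels over wrong-class losses.
The other parts concern the classification error alone.
By (b), the pair law cannot locate the error of a body within a factor smaller than $\rho_c$.
By (c), minimizing $L$ achieves the best possible factor when $c=3$.
By (d), no objective that scores a body through the distribution of $(F_1(X),F_1(X'),T)$ has a factor below $1+1/\sqrt2$ for all $c$, even without label noise.

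One case is not settled.
For the classification error with $c\ge4$, and rules that may use the entire pair law, we know only that the best selection factor lies in $[3/2,\rho_c]$.

\section{More General Losses}
\label{sec:general}
The multi-class algorithm of \citet{duan} uses one-versus-the-rest outputs, with the hinge loss or cross-entropy.
For $c\ge3$ these are not wrong-class losses in general.
To cover them, we consider the smallest risk that is consistent with the pair law,
\[
R^-(F_1)=\inf_{P'\equiv P}R(F_1,P')\;\le\;R(F_1,P).
\]
The results of this section are statements about the population.

\subsection{Less Label Noise Means a Smaller Price}
Let $\nu=1-E\|\eta(X)\|^2$.
This is the probability that two labels drawn independently for the same input differ.

\begin{theorem}
\label{th:general}
For every distribution $P$ and body $F_1$, the following hold.
\begin{enumerate}[label=(\alph*)]
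\item If $\ell(f(x),y)-\ell(f(x),y')\le\omega$ for all $f,x,y,y'$, then $R(F_1,P)\le R^-(F_1)+\omega\nu$.
If $\nu=0$, then $R(F_1,P)=R^-(F_1)$ for every loss.
\item For the classification error, $R(F_1,P)\le R^-(F_1)+\nu/2$, and $\nu/2$ is at most the Bayes error.
\item Let the outputs lie in $[-1,1]^c$, and let $\ell(z,y)=(1-z_y)+\sum_{j\ne y}(1+z_j)$ be the one-versus-the-rest hinge loss. Then
\[
R(F_1,P)\le2R^-(F_1)\qquad\text{and}\qquad L(F_1)\le R(F_1,P)\le(3+2\sqrt2)\,L(F_1).
\]
\end{enumerate}
\end{theorem}

A minimizer of $R^-$ thus has risk at most $R^\star+\omega\nu$, $R^\star+\nu/2$, and $2R^\star$ in the three cases.
If every output node is normalized as in Section~\ref{sec:main}, then the outputs lie in $[-1,1]^c$.
In that case (c) applies, and (a) applies to softmax cross-entropy with $\omega=2$.

The constant in (a) is optimal at every noise level.
For cross-entropy with unbounded logits, no constant factor is possible.

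\begin{theorem}
\label{th:noise}
Let $\nu_0,\varepsilon\in(0,1)$ and let the heads be unrestricted.
\begin{enumerate}[label=(\alph*)]
\item For some $c$ and $m$, the top-$m$ error, which has $\omega=1$, has a dilemma with $\nu=\nu_0$ and $t-s\ge(1-\varepsilon)\nu_0$.
\item For some $c$, cross-entropy has a dilemma with $s\le\varepsilon\ln c$ and $t\ge(1-\varepsilon)\ln c$.
\end{enumerate}
\end{theorem}

\subsection{When Sufficient Labels Are Exactly Sufficient}
The conditional Bayes risk of $\ell$ is $H(p)=\inf_z\sum_yp_y\,\ell(z,y)$ for $p\in\Delta$.
With symmetric unrestricted heads, it is invariant under permutations of $p$.

\begin{theorem}
\label{th:exact}
Fix $c$ and $\ell$, and let the heads be unrestricted.
If $H(p)$ is a function of $\|p\|$, then $R(F_1,P)=R(F_1,P')$ for all bodies and all $P\equiv P'$, so the pair law determines $\F_1^\star$.
Otherwise, there is a dilemma on four inputs.
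\end{theorem}

The condition always holds when $c=2$.
It holds for every $c$ for the Brier loss, where $H(p)=1-\|p\|^2$, and for the spherical loss, where $H(p)=1-\|p\|$.
For $c\ge3$ it fails for the classification error, cross-entropy, and the one-versus-the-rest hinge loss.
Each of these has different values of $H$ at $(\frac12,\frac12,0,\dots,0)$ and $(\frac23,\frac16,\frac16,0,\dots,0)$, which have the same norm.

\section{Related Work}
\label{sec:related}

\subsection{Learning From Pairwise Labels}

\noindent\textbf{Exact identities.}
The problem and the two-step scheme are due to \citet{duan}.
\citet{bao} showed that the error of a binary classifier, up to a flip of its output, is $\frac12-\frac12\sqrt{1-2e}$, where $e$ is its pairwise error.
Our $L$ reduces to this formula for $c=2$ and the classification error.
For linear losses, the optimal norm-constrained head is a normalized mean \citep{rooyen}, whose squared length is an unnormalized kernel alignment \citep{cristianini}.
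\citet{paquin} give the multi-class version under a Frobenius-norm constraint.
Corollary~\ref{cor} can also be derived from these observations.
The new content of Theorem~\ref{th:main} is the case $c\ge3$, where Theorem~\ref{th:lower} shows that no exact identity exists.

\medskip\noindent\textbf{Multi-class identification.}
\citet{hsu} fit multi-class models to pairwise labels by maximum likelihood.
The rotational ambiguity of this problem, recorded in Lemma~\ref{lem:rot}, is known \citep{arora13,zhang20}.
\citet{nguyen} recover $\eta$ up to a permutation when the model class approximates it and the data have anchor points or are sufficiently scattered.
\citet{friedbaum} recover a matrix of label collisions from its Gram matrix under symmetry and diagonal dominance.
Our bounds apply when $\eta$ is neither identifiable nor close to the model class.
The six points used for Theorem~\ref{th:lower}(c) are a standard example of non-unique nonnegative matrix factorization \citep{laurberg}.

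\medskip\noindent\textbf{Contrastive learning.}
\citet{graf} show that the supervised contrastive loss and cross-entropy are minimized by the same collapsed configuration when the classes are balanced and the encoder can realize it.
\citet{arora19} bound a downstream loss in terms of a contrastive loss.
We compare directly with the best body in an arbitrary hypothesis space.

\subsection{Quadratic Surrogates and Rounding}
For unrestricted heads, a pairwise approximation of the classification error within a factor $2$ follows from the inequality $1-\max_yp_y\le1-\|p\|^2\le2(1-\max_yp_y)$ behind the nearest-neighbor bound of \citet{cover}.
That argument chooses a label separately for each feature value, which a restricted head cannot do.
\citet{meila} relates the misclassification distance between two partitions to pair-counting distances, with bounds that depend on the cluster sizes.

Relaxing permutations to orthogonal matrices is a classical idea \citep{umeyama}, and \citet{barvinok} studies a different randomized rounding in the reverse direction.
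Squaring the entries of an orthogonal matrix and applying Birkhoff's theorem, as we do in Appendix~D, is the device used by \citet{hoffman}.
We are not aware of an earlier appearance of the entrywise rounding in Lemma~\ref{lem:round}, or of the constant $\rho_c$ in this problem.

\section{Conclusion}
\label{sec:conclusion}
For wrong-class losses, sufficient labels determine the risk of a hidden representation up to the factor $\rho_c$, whatever the distribution and the architecture.
The factor is optimal, equals one for two classes, and stays below $1+1/\sqrt2$.
For other bounded losses, the worst-case price is set by the label noise.
The best selection factor for the classification error with four or more classes remains open, as does the optimal estimation term in Theorem~\ref{th:sample}.

\appendix
\section*{Appendix A. Proofs of Theorem~\ref{th:main} and Corollary~\ref{cor}}
Write $\xi=\Pi\eta=\eta-\one/c$ and $V=\one^\perp$.
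Since the two examples in a pair are independent,
\begin{equation}
E[T\mid X,X']=\ip{\eta(X)}{\eta(X')}=\frac1c+\ip{\xi(X)}{\xi(X')}.\label{eq:gram}
\end{equation}
Every $Q\in\OO$ also satisfies $Q^\top\one=\one$.
Restriction to $V$ identifies $\OO$ with the orthogonal group of $V$.

\begin{lemma}
\label{lem:rot}
$P\equiv P'$ if and only if their input distributions agree and, for some $Q\in\OO$, their class probabilities satisfy $\eta'=Q\eta$ almost surely.
\end{lemma}
\begin{proof}
The ``if'' direction follows from Eq.~\ref{eq:gram}.
Conversely, let $P\equiv P'$, so that the input distributions agree.
For bounded measurable $g$, put $Ug=E[g(X)\xi(X)]$ and $U'g=E[g(X)\xi'(X)]$.
By Eq.~\ref{eq:gram},
\[
\ip{Ug}{Uh}=E[g(X)h(X')(T-1/c)]=\ip{U'g}{U'h}.
\]
So $Ug\mapsto U'g$ is a well-defined linear isometry between subspaces of $V$.
Extend it to some $Q\in\OO$.
Then $E[g(X)(Q\xi(X)-\xi'(X))]=0$ for all $g$, which gives $\xi'=Q\xi$ and $\eta'=Q\eta$ almost surely.
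\end{proof}

\begin{lemma}
\label{lem:round}
For each $Q\in\OO$, there is a doubly stochastic matrix $D$ with $1-D_{jk}\le\rho_c(1-Q_{jk})$ for all $j,k$.
\end{lemma}
\begin{proof}
Write $\rho=\rho_c=1+\tau$, so that $1-\tau^2=c/(2c-2)$.
Let $w$ be a row or a column of $Q$.
It has norm $1$ and sum $1$, so $\|\Pi w\|^2=(c-1)/c$.
For $J\subseteq[c]$ of size $d\ge1$ with indicator vector $\one_J$, the Cauchy--Schwarz inequality gives
\[
\sum_{j\in J}w_j=\frac dc+\ip{\Pi w}{\Pi\one_J}\le\frac{d+\sqrt{(c-1)\,d\,(c-d)}}{c}=:N(d).
\]
The function $N$ is concave on $[0,c]$, and $N(1)=1$. Moreover,
\[
\frac1\rho=\frac{1-\tau}{1-\tau^2}=\frac{2(c-1)-\sqrt{2(c-1)(c-2)}}{c}=2-N(2).
\]
Outside the interval $(1,2)$, a concave function lies below the line through its values at $1$ and $2$.
Hence $N(d)\le1+(d-1)(1-1/\rho)$ for every $d\in[c]$, and
\[
\sum_{j\in J}\big(\rho w_j-(\rho-1)\big)\le\rho+(d-1)(\rho-1)-d(\rho-1)=1 .
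\]
Define $G_{jk}=\max\big(\rho Q_{jk}-(\rho-1),0\big)$.
Taking $J$ to be the set of positive entries in a row or column of $G$ shows that all row and column sums of $G$ are at most $1$.

Let $u=\one-G\one$ and $v=\one-G^\top\one$.
These vectors are nonnegative and have the same sum $\gamma$.
Put $D=G+uv^\top/\gamma$ if $\gamma>0$, and $D=G$ otherwise.
Then $D$ is doubly stochastic and $D_{jk}\ge G_{jk}\ge\rho Q_{jk}-(\rho-1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Fix $f=f_2\circ F_1$ and abbreviate $\lambda=\lambda_f(X)$, $\eta=\eta(X)$, and $\xi=\xi(X)$.
The risk of $f$ is $E\ip{\lambda}{\eta}$.

Let $M=E[\Pi\lambda\,\xi^\top]$.
By Eq.~\ref{eq:gram} and independence, $S(f)=MM^\top$.
So $S(f)$ is positive semidefinite, and $\tr(S(f)^{1/2})$ is the sum of the singular values of $M$.
For $Q\in\OO$,
\[
E\ip{\lambda}{Q\eta}=\frac1cE\ip{\one}{\lambda}+\tr(QM^\top).
\]
Since $M=\Pi M\Pi$, we may view $M$ as an operator on $V$.
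By its singular value decomposition, the minimum of $\tr(QM^\top)$ over $\OO$ is minus the sum of its singular values.
Therefore,
\begin{equation}
L(f)=\min_{Q\in\OO}E\ip{\lambda}{Q\eta}.\label{eq:var}
\end{equation}
Taking $Q=I$ and then the infimum over heads gives $L(F_1)\le R(F_1,P)$.

By Birkhoff's theorem, a doubly stochastic matrix is a convex combination of permutation matrices $\Sigma$.
By symmetry of the heads, each $E\ip{\lambda}{\Sigma\eta}=E\ip{\Sigma^\top\lambda}{\eta}$ is the risk of a model with body $F_1$.
Thus
\begin{equation}
R(F_1,P)\le E\ip{\lambda}{D\eta}\qquad\text{for every doubly stochastic } D.\label{eq:birk}
\end{equation}
Everything so far holds for an arbitrary loss.

Now let $\ell$ be a wrong-class loss and write $a_j=a_j(f(X))$.
For any matrix $W$ whose columns sum to one,
\[
\ip{\lambda}{W\eta}=\sum_ja_j\big(1-(W\eta)_j\big)=\sum_{j,k}a_j\eta_k\,(1-W_{jk}).
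\]
Let $Q$ attain the minimum in Eq.~\ref{eq:var}, and let $D$ be given by Lemma~\ref{lem:round}.
Since $a_j\eta_k\ge0$, we have $\ip{\lambda}{D\eta}\le\rho_c\ip{\lambda}{Q\eta}$.
Eq.~\ref{eq:birk} then gives
\begin{equation}
R(F_1,P)\le\rho_cL(f_2\circ F_1).\label{eq:up}
\end{equation}
Taking the infimum over $f_2$ proves the upper bound.
The remaining claims follow from the two bounds and $\rho_2=1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Since $|f|\le1$, we have $\lambda_f=(1-f,1+f)^\top$.
The map $w\mapsto-w$ shows that the heads are symmetric.
The group $\OO$ consists of the two permutation matrices, so Eq.~\ref{eq:var} gives $L(f)=1-|\ip{w}{\mu}|$ with $\mu=E[Y\psi(X)]$.
By Theorem~\ref{th:main}, $R(F_1,P)=L(F_1)=1-\|\mu\|/r$.
As $YY'=2T-1$,
\[
\|\mu\|^2=r^2E[2T-1]-\tfrac12E\big[(2T-1)\|\psi(X)-\psi(X')\|^2\big],
\]
which proves the first claim.

The last expectation equals $\Pr(T=1)d_1-\Pr(T=0)d_0$, where $d_t=E[\|\psi(X)-\psi(X')\|^2\mid T=t]$ and both probabilities are positive.
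A body in $\mathbb{D}\cap\mathbb{S}$ has $d_1=0$ and maximizes $d_0$, and this maximum is positive.
If such a body exists, the minimizers are therefore exactly the bodies in $\mathbb{D}$ with $d_1=0$.
For any of them, $\psi(X)$ is almost surely constant on each class.
The two constants differ because $d_0>0$, so the body is in $\mathbb{S}$.
\end{proof}

\section*{Appendix B. Proof of Theorem~\ref{th:sample}}
\begin{proof}
We use three standard facts.
\begin{itemize}
\item For a class with values in an interval of length one and Rademacher complexity $\mathcal{R}$, with probability at least $1-\delta'$, no expectation exceeds its sample mean by more than $2\mathcal{R}+\sqrt{\ln(1/\delta')/(2n)}$ \citep[Theorem~3.3]{mohri}.
\item Applying a $\beta$-Lipschitz map at each sample point, where the map may depend on the point, multiplies the Rademacher complexity by at most $\beta$ \citep[Lemma~26.9]{shalev}.
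\item The Euclidean distance between the ordered eigenvalues of two symmetric matrices is at most their Frobenius distance \citep{hoffman}.
\end{itemize}
Let $\mathcal{B}$ consist of the functions $(x,x',t)\mapsto(t-1/c)\,g(x)h(x')$ with $g,h\in\mathcal{A}$.
They take values in $[-1/c,1-1/c]$.
We have $uv=(u+v)^2/4-(u-v)^2/4$.
The map $z\mapsto z^2/4$ is $1$-Lipschitz on $[0,2]$ and $\frac12$-Lipschitz on $[-1,1]$.
Each of the classes $\{g(x)\pm h(x')\}$ has complexity at most $2\mathcal{R}_n$, so $\mathcal{B}$ has complexity at most $3\mathcal{R}_n$.

Apply the first fact to $\pm\mathcal{A}$ and $\pm\mathcal{B}$ with $\delta'=\delta/4$.
With probability at least $1-\delta$, all sample means over $\mathcal{A}$ and $\mathcal{B}$ are within $\epsilon_n$ of their expectations.
Work on this event, and fix $f\in\F$.

Since $\ip{\one}{\lambda_f}=(c-1)\sum_ja_j\circ f$, the first terms of $\hat L(f)$ and $L(f)$ differ by at most $c\epsilon_n$.
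Since $\Pi\lambda_f=-\Pi(a\circ f)$, we have $\hat S(f)-S(f)=\Pi Z\Pi$ for a matrix $Z$ with entries in $[-\epsilon_n,\epsilon_n]$.
This difference has Frobenius norm at most $c\epsilon_n$.
Let $\hat s_k$ and $s_k\ge0$ be the ordered eigenvalues of $\hat S(f)$ and $S(f)$.
By H\"older's inequality and the third fact,
\[
\sum_k\Big|\sqrt{\max(\hat s_k,0)}-\sqrt{s_k}\Big|
\le\sum_k|\hat s_k-s_k|^{1/2}
\le c^{3/4}\Big(\sum_k(\hat s_k-s_k)^2\Big)^{1/4}
\le c^{5/4}\sqrt{\epsilon_n}.
\]
Thus $|\hat L-L|\le\zeta:=c\epsilon_n+c^{5/4}\sqrt{\epsilon_n}$ on $\F$.
A minimizer $\hat f$ of $\hat L$ satisfies $L(\hat f)\le\inf_{\F}L+2\zeta\le R^\star+2\zeta$.
Eq.~\ref{eq:up} and $\rho_c<2$ finish the proof.
\end{proof}

\section*{Appendix C. Proof of Theorem~\ref{th:lower}}
\begin{proof}
For $c\ge3$, let $e_c=1/(2\rho_c)$ and consider the probability vectors
\[
p=\Big(\frac12,\frac12,0,\dots,0\Big),\qquad
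q=\Big(1-e_c,\frac{e_c}{c-1},\dots,\frac{e_c}{c-1}\Big).
\]
With $\rho_c=1+\tau$, we have $c/(c-1)=2(1-\tau^2)$. Hence
\begin{equation}
1-\|q\|^2=2e_c-\frac{c}{c-1}e_c^2=\frac1{1+\tau}-\frac{1-\tau}{2(1+\tau)}=\frac12=1-\|p\|^2.\label{eq:norm}
\end{equation}
The best prediction has error $1/2$ under $p$ and error $e_c$ under $q$.

\medskip\noindent(a)
Take two equally likely inputs.
Their class probabilities are $(q,p)$ under $P$ and $(p,q)$ under $P'$.
Eqs.~\ref{eq:gram} and~\ref{eq:norm} give $P\equiv P'$.
Bodies take the values ``accept'' and ``reject''.
There are $c$ heads, and the $j$th predicts class $j$ on ``accept'' and rejects on ``reject''.
Let $A$ accept only the first input, and let $B$ accept only the second.
This is an $(e_c/2,1/4)$-dilemma, with ratio $\rho_c$.

\medskip\noindent(b)
Take a single input, with class probabilities $p$ under $P$ and $q$ under $P'$.

\medskip\noindent(c)
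Give probability zero to all but three classes.
Let $X$ be uniform on $\mathbb{Z}_6$, and let $3\eta(0),\dots,3\eta(5)$ be
\[
(2,1,0),\quad(1,2,0),\quad(0,2,1),\quad(0,1,2),\quad(1,0,2),\quad(2,0,1).
\]
Then $9\ip{\eta(x)}{\eta(x')}$ is $5,4,2,1$ when the cyclic distance between $x$ and $x'$ is $0,1,2,3$, respectively.
So $\eta'(x)=\eta(x+1)$ defines a distribution $P'\equiv P$.
Let $A$ have the level sets $\{1,2\},\{3,4\},\{5,0\}$, and let $B$ have the level sets $\{0,1\},\{2,3\},\{4,5\}$.
Under $P$, the class probabilities given $A$ are permutations of $(\frac23,\frac16,\frac16)$, and those given $B$ are permutations of $(\frac12,\frac12,0)$.
The risks are $1/3$ and $1/2$.
The shift exchanges the two partitions, so the risks are exchanged under $P'$.

\medskip\noindent(d)
Fix integers $m\ge3$ and $n,K\ge1$.
Put $\alpha=2(1-e_m)$ and $\beta=2e_m/(m-1)$.
By Eq.~\ref{eq:norm} with $m$ in place of $c$,
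\begin{equation}
\alpha+(m-1)\beta=2,\qquad\alpha^2+(m-1)\beta^2=2.\label{eq:ab}
\end{equation}
For $0\le i,j\le n$, let $w_{ij}=\alpha^i\beta^j$, and create $\lceil2K/w_{ij}\rceil$ classes of type $(i,j)$, each of weight $w_{ij}$.
Let $X=Y$ be a class drawn with probability proportional to its weight.
A body is then a partition of the classes into named cells.

Both bodies have the same cell names.
There are $\lfloor K/w_{ij}\rfloor$ ordinary cells of type $(i,j)$ for $0\le i,j<n$, and one extra cell.
Under $A$, an ordinary cell of type $(i,j)$ contains two classes of type $(i,j)$.
Under $B$, it contains one class of type $(i+1,j)$ and $m-1$ classes of type $(i,j+1)$.
There are enough classes of each type $(i,j)$: $A$ uses at most $2K/w_{ij}$, and $B$ uses at most $(\alpha+(m-1)\beta)K/w_{ij}=2K/w_{ij}$.
All unused classes go to the extra cell.

By Eq.~\ref{eq:ab}, under either body, the weights in an ordinary cell of type $(i,j)$ have sum $2w_{ij}$ and sum of squares $2w_{ij}^2$.
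Subtracting from the totals shows that these two sums agree for the extra cell too.
They determine the distribution of $(A(X),A(X'),T)$, because $A(X)$ and $A(X')$ are independent and
\[
\Pr\big(A(X)=z,\ A(X')=z',\ T=1\big)=\mathbb{I}(z=z')\sum_{y:A(y)=z}\Pr(Y=y)^2 .
\]
The same holds for $B$, so the two distributions coincide.

Let $\theta$ be the total probability of the ordinary cells.
The best prediction on such a cell has conditional error $1/2$ under $A$ and $e_m$ under $B$.
Hence
\[
R(A,P)\ge\theta/2,\qquad\theta e_m\le R(B,P)\le\theta e_m+1-\theta .
\]
For fixed $m$ and $n$, $\theta\to n^2/(n+1)^2$ as $K\to\infty$.
So $\theta$ can be made arbitrarily close to $1$ for each $m$.
The claim follows since $1/(2e_m)=\rho_m\to1+1/\sqrt2$.
\end{proof}

\section*{Appendix D. Proof of Theorem~\ref{th:general}}
\begin{proof}
Fix a model $f$ with body $F_1$ and a matrix $Q\in\OO$.
Write $\lambda=\lambda_f(X)$, $\eta=\eta(X)$, and $u=Q\eta$.
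Then $\ip{\one}{u}=1$ and $\|u\|=\|\eta\|\le1$.
The matrix $D_{jk}=Q_{jk}^2$ is doubly stochastic, and Jensen's inequality gives
\begin{equation}
(D\eta)_j=\sum_k\eta_kQ_{jk}^2\ge u_j^2.\label{eq:jensen}
\end{equation}
Suppose $Q$ is obtained from some $P'\equiv P$ by Lemma~\ref{lem:rot}.
Then $u\in\Delta$ almost surely, and $E\ip{\lambda}{u}$ is the risk of $f$ under $P'$.
To prove the bounds involving $R^-$, it therefore suffices to compare $\ip{\lambda}{D\eta}$ with $\ip{\lambda}{u}$ for $u\in\Delta$.
We then take expectations, apply Eq.~\ref{eq:birk}, and take the infimum over heads and over $P'$.

\medskip\noindent(a)
Let $u^2$ be the entrywise square of $u$.
The vectors $D\eta-u^2$ and $u-u^2$ are nonnegative, and both have sum $1-\|\eta\|^2$.
Therefore,
\[
\ip{\lambda}{D\eta-u}\le\big(\max_y\lambda_y-\min_y\lambda_y\big)\big(1-\|\eta\|^2\big).
\]
This proves both claims.

\medskip\noindent(b)
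Here $\lambda=\one-a$ with $a\in\Delta$.
For each $j$, we have $\|u\|^2\le u_j^2+(1-u_j)^2$.
Together with Eq.~\ref{eq:jensen}, this gives
\[
\ip{\lambda}{D\eta-u}=\ip{a}{u-D\eta}\le\max_ju_j(1-u_j)\le\tfrac12\big(1-\|\eta\|^2\big).
\]
The claim about the Bayes error follows from $1-\|\eta\|^2\le1-\max_y\eta_y^2\le2(1-\max_y\eta_y)$.

\medskip\noindent(c)
Let $b=(\one+f(X))/2\in[0,1]^c$, so that $\lambda_y=2(1+\sum_jb_j-2b_y)$.
For $C\ge2$, Eq.~\ref{eq:jensen} gives
\[
\tfrac12\big(\ip{\lambda}{D\eta}-C\ip{\lambda}{u}\big)\le\sum_jb_j\big(2Cu_j-2u_j^2-(C-1)\big)-(C-1).
\]
The right side is affine in $b$, so it is largest at the indicator vector of some set $J$.
It is negative if $J$ is empty.
Otherwise, let $d=|J|$ and $s=\sum_{j\in J}u_j$.
Since $\sum_{j\in J}u_j^2\ge s^2/d$, the right side is nonpositive whenever
\begin{equation}
2Cs-2s^2/d\le(C-1)(d+1).\label{eq:ovr}
\end{equation}
The left side of Eq.~\ref{eq:ovr} increases with $s$ for $s\le d$.

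If $u\in\Delta$, then $s\le1$.
For $C=2$, it suffices that $4-2/d\le d+1$, which is $(d-1)(d-2)\ge0$.
This proves $R(F_1,P)\le2R^-(F_1)$.

For arbitrary $Q\in\OO$, we still have $s\le\sqrt d$.
It then suffices that $C(\sqrt d-1)^2\ge d-1$.
This is an equality for $d=1$.
For $d\ge2$, it reads $C\ge(\sqrt d+1)/(\sqrt d-1)$, which holds for $C=3+2\sqrt2$.
Eqs.~\ref{eq:var} and~\ref{eq:birk} now give $R(F_1,P)\le(3+2\sqrt2)L(F_1)$.
The bound $L(F_1)\le R(F_1,P)$ was proved in Appendix~A for every loss.
\end{proof}

\section*{Appendix E. Proof of Theorem~\ref{th:noise}}
\begin{proof}
Fix integers $k,N\ge2$ and $\theta\in(0,1]$, and put $\kappa=1/(k+1)$.
The classes are the pairs $(i,l)\in[N]\times[k^2]$ and the integers $0,1,\dots,N$, so $c=N(k^2+1)+1$.
With probability $1-\theta$, the input is a point $x_0$ whose label is $0$.
Otherwise, it is uniform on $[N]^2$.
At the input $(i,j)$, class $j$ has probability $\kappa$, and each of the $k^2$ classes $(i,l)$ has probability $\kappa/k$.
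These probabilities sum to one, and
\[
\ip{\eta(i,j)}{\eta(i',j')}=\kappa^2\big(\mathbb{I}(i=i')+\mathbb{I}(j=j')\big).
\]
This expression is symmetric in the two coordinates.
Setting $\eta'(i,j)=\eta(j,i)$ and $\eta'(x_0)=\eta(x_0)$ therefore gives $P'\equiv P$.
Both distributions have $\nu=\theta(1-2\kappa^2)$.

Let $A(i,j)=i$, $B(i,j)=j$, and $A(x_0)=B(x_0)=0$.
Passing from $P$ to $P'$ exchanges the distributions of $(A(X),Y)$ and $(B(X),Y)$, and hence the two risks.

\medskip\noindent(a)
Let $m=k^2$.
An output is a set of $m$ classes, and the loss is one if it misses the label and zero otherwise.
Given $A=i$, the classes $(i,l)$ have total probability $1-\kappa$, so $R(A,P)\le\theta\kappa$.
Given $B=j$, class $j$ has probability $\kappa$, and every other class has probability at most $\kappa/(kN)$.
Any $m$ classes thus have total probability at most $\kappa+1/N$, so $R(B,P)\ge\theta(1-\kappa-1/N)$.

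Choose $k$ so large that $3\kappa\le\varepsilon$ and $\nu_0\le1-2\kappa^2$.
Take $N=k+1$ and $\theta=\nu_0/(1-2\kappa^2)$.
The risks then differ by at least $\theta(1-3\kappa)\ge(1-\varepsilon)\nu_0$.

\medskip\noindent(b)
Take $\theta=1$.
The cross-entropy risk of a body is the conditional entropy of $Y$ given its value.
With $h_k=\kappa\ln(1/\kappa)+(1-\kappa)\ln(k/\kappa)$,
\[
R(A,P)=h_k+\kappa\ln N,\qquad R(B,P)=h_k+(1-\kappa)\ln N.
\]
Fix $k$ with $\kappa<\varepsilon$ and let $N\to\infty$.
The ratios of these risks to $\ln c$ tend to $\kappa$ and $1-\kappa$.
\end{proof}

\section*{Appendix F. Proof of Theorem~\ref{th:exact}}
\begin{proof}
With unrestricted heads, $R(F_1,P)=E\,H\big(E[\eta(X)\mid F_1(X)]\big)$.
By Lemma~\ref{lem:rot}, passing to $P'\equiv P$ multiplies the argument of $H$ by an orthogonal matrix.
This proves the first claim.
For the second, we assume that there is no dilemma on four inputs and show that $H(p)$ depends only on $\|p\|$.

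Let $Q\in\OO$ be a reflection in a hyperplane.
The set $C_Q=\{p\in\Delta:Qp\in\Delta\}$ is convex and invariant under $Q$.
Define $g_Q=H-H\circ Q$ on it.
Take $p_1,p_2\in C_Q$ and $\theta\in(0,1)$.
Let four inputs have probabilities $\frac\theta2,\frac{1-\theta}2,\frac\theta2,\frac{1-\theta}2$ and class probabilities $p_1,p_2,Qp_1,Qp_2$.
Call this distribution $P$, and define $P'\equiv P$ by $\eta'=Q\eta$.
Let $A$ merge only the first two inputs, and let $B$ merge only the last two.
Since $Q^2=I$, passing from $P$ to $P'$ exchanges the risks of $A$ and $B$.
There is no dilemma, so
\[
0=2\big(R(A,P)-R(B,P)\big)=g_Q\big(\theta p_1+(1-\theta)p_2\big)-\theta g_Q(p_1)-(1-\theta)g_Q(p_2).
\]
Thus $g_Q$ is affine on $C_Q$.

The ball $\mathbb{B}=\{\one/c+v:v\in V,\ \|v\|\le1/c\}$ lies in $\Delta$ and is invariant under $\OO$.
Every element of $\OO$ is a product of reflections in $\OO$, and
\[
H-H\circ(Q_1Q_2)=(H-H\circ Q_2)+(H-H\circ Q_1)\circ Q_2 .
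\]
So $H-H\circ Q$ is affine on $\mathbb{B}$ for every $Q\in\OO$.

The function $H$ is bounded and upper semicontinuous, being a nonnegative infimum of linear functions.
We may therefore average $H\circ Q$ over the Haar probability measure of $\OO$.
This gives an $\OO$-invariant function $\bar H$ on $\mathbb{B}$ such that $H-\bar H$ is affine.
The function $H-\bar H$ is also invariant under permutations, and the permutations of any point average to $\one/c$.
Hence it is constant, and $H$ is $\OO$-invariant on $\mathbb{B}$.

For each reflection $Q$, the affine function $g_Q$ thus vanishes on $\mathbb{B}$, which is a relative neighborhood of $\one/c$ in $C_Q$.
It follows that $g_Q$ vanishes on all of $C_Q$.
Finally, let $p\ne p'$ be points of $\Delta$ with equal norms.
The reflection with normal $p-p'$ belongs to $\OO$ and exchanges them.
So $p\in C_Q$ for this $Q$, and $H(p)=H(p')$.
\end{proof}

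\begin{thebibliography}{99}

\bibitem[Arora et~al.(2013)]{arora13}
R.~Arora, M.~R. Gupta, A.~Kapila, and M.~Fazel.
Similarity-based clustering by left-stochastic matrix factorization.
\emph{Journal of Machine Learning Research}, 14:1715--1746, 2013.

\bibitem[Arora et~al.(2019)]{arora19}
S.~Arora, H.~Khandeparkar, M.~Khodak, O.~Plevrakis, and N.~Saunshi.
A theoretical analysis of contrastive unsupervised representation learning.
In \emph{ICML}, 2019.

\bibitem[Bao et~al.(2022)]{bao}
H.~Bao, T.~Shimada, L.~Xu, I.~Sato, and M.~Sugiyama.
Pairwise supervision can provably elicit a decision boundary.
In \emph{AISTATS}, 2022.

\bibitem[Barvinok(2005)]{barvinok}
A.~Barvinok.
Approximating orthogonal matrices by permutation matrices.
arXiv:math/0510612, 2005.

\bibitem[Cover and Hart(1967)]{cover}
T.~Cover and P.~Hart.
Nearest neighbor pattern classification.
\emph{IEEE Transactions on Information Theory}, 13:21--27, 1967.

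\bibitem[Cristianini et~al.(2001)]{cristianini}
N.~Cristianini, J.~Shawe-Taylor, A.~Elisseeff, and J.~Kandola.
On kernel-target alignment.
In \emph{NIPS}, 2001.

\bibitem[Duan et~al.(2023)]{duan}
S.~Duan, S.~Chang, and J.~C. Pr\'incipe.
Labels, information, and computation: Efficient learning using sufficient labels.
\emph{Journal of Machine Learning Research}, 24(31):1--35, 2023. arXiv:2104.09015.

\bibitem[Friedbaum et~al.(2024)]{friedbaum}
J.~Friedbaum, S.~Adiga, and R.~Tandon.
Fine-grained uncertainty quantification via collisions.
arXiv:2411.12127, 2024.

\bibitem[Graf et~al.(2021)]{graf}
F.~Graf, C.~Hofer, M.~Niethammer, and R.~Kwitt.
Dissecting supervised contrastive learning.
In \emph{ICML}, 2021.

\bibitem[Hoffman and Wielandt(1953)]{hoffman}
A.~J. Hoffman and H.~W. Wielandt.
The variation of the spectrum of a normal matrix.
\emph{Duke Mathematical Journal}, 20:37--39, 1953.

\bibitem[Hsu et~al.(2019)]{hsu}
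Y.-C. Hsu, Z.~Lv, J.~Schlosser, P.~Odom, and Z.~Kira.
Multi-class classification without multi-class labels.
In \emph{ICLR}, 2019.

\bibitem[Laurberg et~al.(2008)]{laurberg}
H.~Laurberg, M.~G. Christensen, M.~D. Plumbley, L.~K. Hansen, and S.~H. Jensen.
Theorems on positive data: On the uniqueness of NMF.
\emph{Computational Intelligence and Neuroscience}, 2008.

\bibitem[Lee et~al.(2004)]{lee}
Y.~Lee, Y.~Lin, and G.~Wahba.
Multicategory support vector machines.
\emph{Journal of the American Statistical Association}, 99:67--81, 2004.

\bibitem[Lemire~Paquin et~al.(2026)]{paquin}
A.~Lemire~Paquin, B.~Chaib-Draa, and P.~Gigu\`ere.
Symmetrization of loss functions for robust training of neural networks in the presence of noisy labels.
arXiv:2605.20347, 2026.

\bibitem[Meil\u{a}(2012)]{meila}
M.~Meil\u{a}.
Local equivalences of distances between clusterings: A geometric perspective.
\emph{Machine Learning}, 86:369--389, 2012.

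\bibitem[Mohri et~al.(2018)]{mohri}
M.~Mohri, A.~Rostamizadeh, and A.~Talwalkar.
\emph{Foundations of Machine Learning}. MIT Press, second edition, 2018.

\bibitem[Nguyen et~al.(2023)]{nguyen}
T.~Nguyen, S.~Ibrahim, and X.~Fu.
Deep clustering with incomplete noisy pairwise annotations: A geometric regularization approach.
In \emph{ICML}, 2023.

\bibitem[Shalev-Shwartz and Ben-David(2014)]{shalev}
S.~Shalev-Shwartz and S.~Ben-David.
\emph{Understanding Machine Learning}. Cambridge University Press, 2014.

\bibitem[Umeyama(1988)]{umeyama}
S.~Umeyama.
An eigendecomposition approach to weighted graph matching problems.
\emph{IEEE Transactions on Pattern Analysis and Machine Intelligence}, 10:695--703, 1988.

\bibitem[van Rooyen et~al.(2015)]{rooyen}
B.~van Rooyen, A.~K. Menon, and R.~C. Williamson.
Learning with symmetric label noise: The importance of being unhinged.
In \emph{NIPS}, 2015.

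\bibitem[Zhang(2004)]{zhang04}
T.~Zhang.
Statistical analysis of some multi-category large margin classification methods.
\emph{Journal of Machine Learning Research}, 5:1225--1251, 2004.

\bibitem[Zhang et~al.(2020)]{zhang20}
Y.~Zhang, N.~Charoenphakdee, Z.~Wu, and M.~Sugiyama.
Learning from aggregate observations.
In \emph{NeurIPS}, 2020.

\end{thebibliography}
\end{document}
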